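\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\hat P^n_X}
\newcommand{\Ph}{P_{\hat\theta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\potnet}{\textsf{POTNet}}
\newcommand{\mpw}{\textsf{MPW}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Lip}{Lip}

\title{Near-Minimax Generative Modeling via\\ Minibatch Penalized Optimal Transport}
\author{Claude}
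\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Penalized Optimal Transport Network (\potnet) of Lu, Zhong and Wong trains a generator without a critic, using the $1$-Wasserstein distance plus penalties on the coordinate marginals. For $n$ observations in dimension $d$, their guarantee for the joint distribution is of order $n^{-1/d}$. It concerns a full-batch minimizer, whereas their algorithm averages the loss over minibatches of size $m$. For that objective, the same argument gives only $m^{-1/d}$.

We show that minibatching improves the rate. Let $d\ge4$, let the data density be bounded below on the cube, and let the data and generator densities be $\beta$-H\"older with $\beta\le1/2$. Up to logarithmic factors, the minibatch estimator has error at most $m^{-(1+\beta)/d}+m^{1/2-1/d}n^{-1/2}$. With $m\asymp n^{d/(d+2\beta)}$ this is the minimax rate $n^{-(1+\beta)/(d+2\beta)}$, and a suitable penalty simultaneously gives every marginal the rate $n^{-1/2}$. When $d>4+2\beta$, no choice of penalty gives the full-batch estimator the same guarantee. The proof includes a bound of order $m^{-1/d}(\log m)^4$ on the oscillation of the Kantorovich potentials of random Euclidean matching.
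\end{abstract}

\section{Introduction}
Conclusions drawn from synthetic data are reliable only when the synthetic distribution is close to the real one. For tabular data, this must hold for the individual columns as well as for their joint law. Lu, Zhong and Wong \cite{LZW} address both needs with \potnet. Its loss, the marginally-penalized Wasserstein (\mpw) distance $\cD$, is evaluated by solving transport problems directly, so no adversarial training is involved.

Their main convergence result \cite[Theorem 4.2]{LZW} treats the generative distribution $P_{\tilde\theta}$ that minimizes $\cD(\PX,P_\theta)$, where $\PX$ is the empirical measure. For bounded data and $d\ge3$, it states that
\begin{equation}\label{eq:source}
\begin{aligned}
\E W_1(P_X,P_{\tilde\theta})&\le \E\inf_\theta\cD(\PX,P_\theta)+C\sqrt d\,n^{-1/d},\\
\E W_1(P_{X,j},P_{\tilde\theta,j})&\le \lambda_j^{-1}\E\inf_\theta\cD(\PX,P_\theta)+Cn^{-1/2},
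\end{aligned}
\end{equation}
where $\lambda_j$ is the weight of the $j$th marginal penalty. This leaves two gaps. The joint bound stays at $n^{-1/d}$ however regular the distributions are. Moreover, the training algorithm in \cite{LZW} targets a different objective, namely the expected loss between $m$ real and $m$ generated points. That objective is known to be biased \cite{Bellemare,Fatras}, and the triangle inequality behind \eqref{eq:source} locates its minimizer only to within $m^{-1/d}$.

This paper shows that the batch size acts as a smoothing parameter. First, we prove an oracle inequality for the minibatch estimator over generator classes with H\"older densities. It replaces $n^{-1/d}$ in \eqref{eq:source} by the minimax rate, up to logarithms, and keeps the rate $n^{-1/2}$ for the marginals. Second, we show that the full-batch estimator can be polynomially worse under the same assumptions. Third, we establish the two facts about random matching that drive the result: its dual potentials are uniformly small, and its expected cost grows quadratically at scales far below the spacing of the points in a batch.

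Section \ref{sec:prelim} fixes notation. Section \ref{sec:method} defines the estimator and discusses earlier work. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} lists their limitations. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We collect here the objects used throughout.

\paragraph{Notation}
Let $\Omega=[0,1]^d$ with $d\ge4$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\hat z=z/|z|$, and $e_1,\dots,e_d$ for the coordinate vectors. Norms of functions are taken on $\Omega$ with Lebesgue measure, and $\osc u=\sup_\Omega u-\inf_\Omega u$. The $j$th marginal of a law $Q$ is $Q_j$. Fix $\beta\in(0,1/2]$ and $A>1$. Let $\cH$ be the set of laws on $\Omega$ with a density $q$ satisfying $|q(x)-q(y)|\le A|x-y|^\beta$. Positive constants $c,C,C_0,\dots$ depend only on $(d,\beta,A)$.

\paragraph{Generative models and the \mpw{} distance}
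The data are $n$ i.i.d.\ draws from $P_X$. A generator with parameter $\theta\in\Theta$ has output law $P_\theta$, assumed to have a finite first moment. For $\lambda\in[0,\infty)^d$, the \mpw{} distance of \cite{LZW} is
\[
\cD(Q,Q')=W_1(Q,Q')+\sum_{j=1}^d\lambda_jW_1(Q_j,Q'_j).
\]

\paragraph{Semi-discrete transport}
Let $P$ have a positive density on $\Omega$, and let $\mu=\sum_{j=1}^mw_j\delta_{y_j}$, with distinct $y_j\in\Omega$ and positive weights summing to one. A \emph{potential} for $(P,\mu)$ is a $1$-Lipschitz function $u$ with $\int u\,d(P-\mu)=W_1(P,\mu)$. Every optimal coupling is concentrated on $\{u(x)-u(y)=|x-y|\}$, so
\begin{equation}\label{eq:cones}
u(x)=\min_j\{|x-y_j|+u(y_j)\}
\end{equation}
on $\Omega$. We extend $u$ to $\R^d$ by this formula and denote a minimizing point by $Tx$. For $y\ne y'$, the level sets of $|x-y|-|x-y'|$ are Lebesgue-null. Hence $T$ is the a.e.\ unique optimal map, and $\nabla u(x)=(x-Tx)/|x-Tx|$ a.e. In particular, $u$ is unique under the normalization $\int u\,dP=0$, which we adopt.

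\section{Minibatch Penalized Optimal Transport}\label{sec:method}
In this section we define the estimator and rewrite its loss in semi-discrete form.

\subsection{The Minibatch Loss}
\begin{defn}[Minibatch \mpw{} loss]
Let $\hat P^B$ be the empirical measure of $m$ observations chosen uniformly without replacement. Let $\hat Q^m$ be that of $m$ independent draws from $Q$. Define
\[
F(Q)=\E\big[W_1(\hat P^B,\hat Q^m)\mid\text{data}\big],\qquad
F_j(Q)=\E\big[W_1(\hat P^B_j,\hat Q^m_j)\mid\text{data}\big],
\]
and $\cL(Q)=F(Q)+\sum_j\lambda_jF_j(Q)$.
\end{defn}

The function $\theta\mapsto\cL(P_\theta)$ is the objective on which \cite[Algorithm 1]{LZW} takes stochastic gradient steps. Coupling the generated points optimally, separately for each term, gives
\begin{equation}\label{eq:lip}
|\cL(Q)-\cL(Q')|\le\cD(Q,Q').
\end{equation}

\paragraph{Related works}
Bellemare et al.\ \cite{Bellemare} showed that sampled Wasserstein losses can have the wrong minimizer. Fatras et al.\ \cite{Fatras} studied minibatch transport as a U-statistic and proved concentration around its expectation. Bernton et al.\ \cite{Bernton} proved consistency of minimum Wasserstein and minimum expected Wasserstein estimators, and left multivariate rates open.

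The minimax rate for smooth densities is attained by smoothing the empirical measure \cite{Liang,NWB}. The closest result for generative models is that of St\'ephanovitch, Aamari and Levrard \cite{SAL}, who attain it up to logarithms with a GAN whose critic class is suitably restricted. In the present setting the data are not smoothed, and each batch is transported exactly. The use of a subsample size as a bandwidth has a precedent in bagged nearest-neighbor regression \cite{Biau}.

Quantitative stability of transport plans is studied in \cite{BK,LN}. We use the same principle that a small duality gap forces plans to be close, in a form suited to the Euclidean cost and to growing $m$.

\subsection{A Semi-Discrete Representation}
The \emph{matching cost} of two lists of equal length is the minimum, over bijections, of the sum of the distances between paired points.

\begin{prop}\label{prop:dir}
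Let $y_1,\dots,y_m$ be distinct, let $Q$ have a density on $\Omega$, and let $X_1,\dots,X_{m-1}$ be i.i.d.\ from $Q$. Let $c_j$ be their matching cost to $(y_k)_{k\ne j}$, so that
\begin{equation}\label{eq:cavity}
U(x)=\min_j\{|x-y_j|+c_j\}
\end{equation}
is the matching cost of $(X_1,\dots,X_{m-1},x)$ to $(y_1,\dots,y_m)$. Let $w_j$ be the $Q$-measure of the set where $j$ attains the minimum. Then $w$ is uniform on the probability simplex, and
\[
\E W_1\Big(\frac1m\sum_j\delta_{y_j},\hat Q^m\Big)=\E W_1\Big(\sum_jw_j\delta_{y_j},Q\Big).
\]
\end{prop}

An averaging identity relating expected matching costs to semi-discrete costs with Dirichlet masses appears in Xu \cite{Xu}, and we claim no novelty for Proposition \ref{prop:dir}. Appendix \ref{app:A} proves the form we need.

\section{Theoretical Analysis}\label{sec:theory}
Section \ref{sec:rates} gives the convergence rates. Section \ref{sec:bias} gives the properties of the loss from which they follow.

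\subsection{Oracle Inequality and Convergence Rates}\label{sec:rates}
We assume the following for some deterministic $a\ge0$.
\begin{itemize}
\item[(A1)] $P_X\in\cH$, and its density satisfies $A^{-1}\le p\le A$ on $\Omega$.
\item[(A2)] $\inf_\theta\cD(P_X,P_\theta)\le a$, and each $P_\theta$ is within $\cD$-distance $a$ of a member of $\cH$.
\item[(A3)] The estimator $\hat\theta$ satisfies $\cL(\Ph)\le\inf_\theta\cL(P_\theta)+a$.
\end{itemize}
The generator class may depend on $n$ and need not be convex. An exact minimizer over any subset of $\cH$ containing $P_X$ has $a=0$. For $a>0$, one may take a sufficiently large ReLU architecture \cite{YLW} and keep the weights whose output law is within $a$ of $\cH$.

\begin{thm}\label{thm:main}
There are constants $C_0,C,m_0$ with the following property. Assume (A1)--(A3) and $m_0\le m\le n$. Put $L_m=C_0(\log m)^{C_0}$ and
\[
\cE=a+\|\lambda\|_1\Big(\frac1m+\frac{\sqrt m}{n}\Big)+L_m\,m^{-1/d}\Big(m^{-2\beta/d}+\frac mn\Big).
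\]
Then
\begin{equation}\label{eq:joint}
\E W_1(P_X,\Ph)\le C\Big(\cE+\sqrt{L_m\,m^{-1/d}\,\cE}\Big),
\end{equation}
and, for each $j$ with $\lambda_j>0$,
\begin{equation}\label{eq:marg}
\E W_1(P_{X,j},P_{\hat\theta,j})\le C\bigg(\frac{\cE}{\lambda_j}+\sqrt{\frac{\cE}{\lambda_j\sqrt m}}\bigg).
\end{equation}
\end{thm}

\begin{rmk}
For $a=0$ and bounded $\lambda$, the bound \eqref{eq:joint} is of order
\[
L_m\big(m^{-(1+\beta)/d}+m^{1/2-1/d}n^{-1/2}\big).
\]
This is polynomially smaller than $n^{-1/d}$ whenever $m\asymp n^\alpha$ with $1/(1+\beta)<\alpha<1$. The training error in \eqref{eq:source} is itself at least $cn^{-1/d}$ in this setting, because the densities in $\cH$ are uniformly bounded.
\end{rmk}

\begin{cor}\label{cor:main}
In Theorem \ref{thm:main}, let $m=\lceil n^{d/(d+2\beta)}\rceil$ and $a\le n^{-(1+2\beta)/(d+2\beta)}$. Put $\lambda_*=L_m\,m^{1/2-1/d}$. If $\lambda_j\le\lambda_*$ for all $j$, then
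\[
\E W_1(P_X,\Ph)\le C(\log n)^{C_0}\,n^{-\frac{1+\beta}{d+2\beta}}.
\]
If $\lambda_j=\lambda_*$ for all $j$, then also $\E W_1(P_{X,j},P_{\hat\theta,j})\le Cn^{-1/2}$ for all $j$.
\end{cor}

\begin{rmk}
Both exponents are optimal. Under (A1), every estimator has worst-case joint risk at least $cn^{-(1+\beta)/(d+2\beta)}$. This is the known lower bound for smooth densities \cite{NWB}, obtained by perturbing the uniform density with bumps of width $n^{-1/(d+2\beta)}$. The marginal rate cannot be improved because $W_1$ dominates the difference of means.
\end{rmk}

The next result shows that the corollary fails for the estimator in \eqref{eq:source}.

\begin{thm}\label{thm:full}
Let $P_X$ be uniform on $\Omega$. For all large $n$, there is a compact family in $\cH$, containing $P_X$, such that the following holds with probability at least $1/2$. For every $\lambda$, every minimizer $\tilde Q$ of $\cD(\PX,\cdot)$ over the family satisfies
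\[
W_1(P_X,\tilde Q)\ge c\,(\log n)^{-1/2}\,n^{-(1+\beta/2)/d}.
\]
\end{thm}

\begin{rmk}
We have $(1+\beta/2)/d<(1+\beta)/(d+2\beta)$ exactly when $d>4+2\beta$. In that range, minibatch training over the same family is polynomially more accurate.
\end{rmk}

\subsection{Analysis of the Minibatch Bias}\label{sec:bias}
When real and generated points have the same law, the two batches can be exchanged. Combining this symmetry with Proposition \ref{prop:dir} gives the following bound, which needs no continuity of the density.

\begin{thm}\label{thm:osc}
Let $P$ have a density between $A^{-1}$ and $A$ on $\Omega$, and let $m\ge m_0$. Let $Y_1,\dots,Y_m$ be i.i.d.\ from $P$, and let $w$ be independent and uniform on the simplex. With probability at least $1-Cm^{-8}$, the potential $u$ for $(P,\sum_jw_j\delta_{Y_j})$ satisfies
\[
\osc u\le C(\log m)^4m^{-1/d}.
\]
The same bound holds, with the same probability, for all Kantorovich potentials between the empirical measures of two independent $m$-samples from $P$.
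\end{thm}

Theorem \ref{thm:osc} confines transport to short distances. This leads to growth inequalities that replace the triangle inequality in the proof of \eqref{eq:source}.

\begin{thm}\label{thm:growth}
Assume (A1) and $m_0\le m\le n$.
\begin{enumerate}
\item[(i)] There is a random variable $Z\ge0$ with $\E Z\le L_m\,m^{-1/d}(m^{-2\beta/d}+m/n)$ such that, almost surely, for all $Q\in\cH$ and $t\in[0,1/2]$,
\[
F(Q)-F(P_X)\ge\tfrac t2W_1(P_X,Q)-L_m\,m^{-1/d}t^2-Z.
\]
\item[(ii)] There is an absolute constant $s_0\in(0,1)$ with the following property. For each $j$ and $s\in[0,s_0]$, there is a random variable $Z_{j,s}\ge0$ with $\E Z_{j,s}\le C(s^2/\sqrt m+1/m+\sqrt m/n)$ such that, for all laws $Q$ on $\Omega$,
\[
F_j(Q)-F_j(P_X)\ge sW_1(P_{X,j},Q_j)-Z_{j,s}.
\]
\end{enumerate}
\end{thm}

\section{Concluding Remarks}\label{sec:disc}
Minibatches were introduced in \potnet{} for computational reasons. The results above show that they also regularize. With a suitable batch size and penalty, the existing objective is optimal for the marginals, and optimal up to logarithms for the joint law.

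The hypotheses are stronger than those of \eqref{eq:source}. Some restriction is unavoidable, since $n^{-1/d}$ is minimax over all laws on the cube \cite{SP}, but we have not treated unconstrained generators. We have not tracked the dependence of the constants on $d$ or the convergence of stochastic gradient descent, and the optimal batch size depends on $\beta$. The condition $d\ge4$ comes from Lemma \ref{lem:dg}. The condition $\beta\le1/2$ comes from a boundary layer in Lemma \ref{lem:bias}. For smoother densities, the corollary applies with $\beta=1/2$ and gives $n^{-3/(2d+2)}$ up to logarithms, which is not minimax for them.

\appendix
\section*{Appendix}

\section{Properties of the Minibatch Loss}\label{app:A}
The proof below uses the classical description of assignment prices as marginal costs \cite{Leonard}. Its counting step is in the spirit of Postnikov's bijections for degree vectors \cite{Postnikov}.

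\begin{proof}[Proof of Proposition \ref{prop:dir}]
Fix $j$. For $k\ne j$, let $X_{i(k)}$ be the partner of $y_k$ in an optimal matching that omits $y_j$. Give the arc $k\to l$ the length $|X_{i(k)}-y_l|-|X_{i(k)}-y_k|$. By optimality there are no negative cycles. A matching that omits $y_k$ differs from this one by a path from $k$ to $j$ and some cycles. Thus $c_k-c_j$ is the shortest-path distance from $k$ to $j$, and the triangle inequality gives
\begin{equation}\label{eq:tight}
|X_{i(k)}-y_k|+c_k\le|X_{i(k)}-y_l|+c_l\qquad\text{for all }l.
\end{equation}

Now take $m-1+N$ i.i.d.\ points from $Q$. Almost surely, distinct maps from these points to $\{y_1,\dots,y_m\}$ have distinct total lengths. For a subset $I$ of $m-1$ points, form the function \eqref{eq:cavity} from $I$ and send each remaining point to its minimizer. Let $\nu^I\in\mathbb Z_{\ge0}^m$ count the remaining points sent to each $y_l$.

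For each $j$, complete this assignment by matching $I$ optimally to $(y_k)_{k\ne j}$. By \eqref{eq:tight}, every point $x$ is then sent to a minimizer of $|x-y_l|+c_l$. The assignment is therefore the unique shortest one that sends $\nu^I_l+\mathbf 1\{l\ne j\}$ points to $y_l$ for every $l$. So $\nu^I$ determines all $m$ completed assignments. It also determines $I$, which is exactly the set of points whose destination varies with $j$.

There are $\binom{m-1+N}{N}$ subsets $I$, and equally many vectors in $\mathbb Z_{\ge0}^m$ with sum $N$. Hence $I\mapsto\nu^I$ is a bijection. By exchangeability, $\nu^{\{1,\dots,m-1\}}$ is uniform on these vectors. Given $w$ it is multinomial, so
\[
\E\prod_lw_l^{\nu_l}=\frac{(m-1)!\prod_l\nu_l!}{(m-1+N)!}\qquad\text{whenever }\sum_l\nu_l=N.
\]
These are the moments of the uniform law on the simplex.

Finally, let $Tx$ be the minimizing point in \eqref{eq:cavity}. Since $U$ is $1$-Lipschitz and $U(y_j)\le c_j$, we have $U(x)-U(Tx)=|x-Tx|$. Thus $T$ is optimal from $Q$ to $\sum_jw_j\delta_{y_j}$, and $U$ is a potential. For a further independent point $X_m\sim Q$, its partner in the optimal matching of all $m$ points is $TX_m$. By exchangeability, the expected average edge length is $\E|X_m-TX_m|$, which proves the identity.
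\end{proof}

\section{Proofs of Theoretical Results from Section \ref{sec:theory}}
Write $P=P_X$, $h=m^{-1/d}$ and $\ell=C\log m$, with a sufficiently large constant. We take $m$ large throughout. The letter $K$ denotes a factor of the form $C(\log m)^C$, which may change from line to line.

Call $m$ distinct points $y=(y_j)$ of $\Omega$ \emph{regular} if every ball of radius $h$ contains at most $\ell$ of them, and $r(x):=\min_j|x-y_j|\le\ell h$ on $\Omega$. By Chernoff's bound and a union bound, an $m$-sample from $P$ is regular with probability at least $1-m^{-10}$. We will often use
\begin{equation}\label{eq:basic}
|z+\xi|\le|z|+\hat z\cdot\xi+\frac{|\xi|^2}{2|z|},\qquad
\frac1{r(x)}\le\frac1h+\sum_j\frac{\mathbf 1\{|x-y_j|\le h\}}{|x-y_j|}.
\end{equation}
The second inequality gives $\int_\Omega r^{-1}\le C/h$ for any $m$ points, and $\E\,r(x)^{-1}\le C/h$ for a sample. For regular points, it shows that $r^{-1}$ has average at most $C\ell/h$ on every cube of side at least $h$.

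Fix a smooth product probability density that is even in each coordinate and supported in the unit ball. For a function or measure $g$ on $\Omega$ and $b<1$, obtain $g_b$ by extending $g$ by reflections and convolving with this density at scale $b$. Then $g_b(x)=\int_\Omega k_b(x,y)g(y)\,dy$, where $k_b$ is a symmetric Markov kernel. It vanishes for $|x-y|>b$, and $k_b+b|\nabla k_b|\le Cb^{-d}$. For Lipschitz $g$ we also have $|\nabla g_b|\le|\nabla g|_b$.

We use Hoeffding's bounds \cite[Chapter 5]{Serfling} for a U-statistic $H_n$ of order $m$ with kernel $\phi$. The first is $\operatorname{Var}H_n\le(m/n)\operatorname{Var}\phi$. The second is $\mathbb P(|H_n-\E H_n|>t)\le2e^{-2\lfloor n/m\rfloor t^2}$ when $0\le\phi\le1$.

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}
Both follow from Theorem \ref{thm:growth}, which is proved in Section \ref{app:growth}.

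\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $Q\in\cH$ with $\cD(Q,\Ph)\le a$. By (A2), (A3) and \eqref{eq:lip}, $\cL(Q)\le\cL(P)+3a$. Add the inequalities of Theorem \ref{thm:growth}, with parameters $t,s_1,\dots,s_d$, and pass from $Q$ back to $\Ph$. This gives
\[
\tfrac t2W_1(P,\Ph)+\sum_i\lambda_is_iW_1(P_i,P_{\hat\theta,i})\le4a+L_mht^2+Z+\sum_i\lambda_iZ_{i,s_i}.
\]
The right side has expectation at most $C(\cE+L_mht^2+m^{-1/2}\sum_i\lambda_is_i^2)$. For \eqref{eq:joint}, take all $s_i=0$ and $t=\min\{1/2,(\cE/(L_mh))^{1/2}\}$. For \eqref{eq:marg}, take $s_j=\min\{s_0,(\cE\sqrt m/\lambda_j)^{1/2}\}$ and set the other parameters to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The choice of $m$ gives $m^{-2\beta/d}\le m/n$, $1/m\le\sqrt m/n$ and $a\le hm/n$. Hence $\cE\le CL_mhm/n=C\lambda_*\sqrt m/n$. Substitute this into \eqref{eq:joint} and \eqref{eq:marg}.
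\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}
\begin{proof}
In this proof $m=n$, so $h=n^{-1/d}$. A volume bound gives $W_1(\PX,P)\ge3c_0h$ for some $c_0\in(0,1)$.

Replace each observation by the uniform law on the cube of side $1/n$ indexed by its coordinate ranks. Smooth the resulting law with $k_{c_0h}$, and call it $\hat H$. Its marginals are uniform. With probability at least $1/2$, the following three events all occur: the sample is regular; the first operation moves each point by at most $Cn^{-1/2}\le c_0h$; and $W_1(\PX,P)\le Ch$. The second uses the Dvoretzky--Kiefer--Wolfowitz inequality, and the third uses $\E W_1(\PX,P)\le Ch$ \cite{FG}.

On these events, $W_1(\PX,\hat H)\le2c_0h$. Also $\hat H$ belongs to the deterministic set $\mathcal N$ of laws $H$ on $\Omega$ with uniform marginals, with $W_1(H,P)\le C_1h$, and with a density of $\beta$-H\"older constant at most $C_1h^{-\beta}\log n$.

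Put $t=c_1h^\beta/\log n$, $s=c_1h\sqrt t$ and $\phi(x)=\cos(2\pi x_1)\cos(2\pi x_2)$. Let $P^\pm$ have density $1\pm s\phi$. The family consists of $P$ and the laws
\[
Q_{H,\pm}=\tfrac12\big((1-t)P+tH\big)+\tfrac12P^\pm,\qquad H\in\mathcal N.
\]
For small $c_1$, it is a compact subset of $\cH$. All its members have uniform marginals, so $\lambda$ does not affect the minimization.

Let $\xi(x)=(2\pi)^{-1}\sin(2\pi x_1)\cos(2\pi x_2)e_1$. The inverse of $x\mapsto x\pm s\xi(x)$ pushes $P$ to $P^\pm$ and equals $x\mp s\xi(x)+O(s^2)$. Apply these two maps to an optimal coupling of $P$ and $\PX$. The linear terms in \eqref{eq:basic} cancel in the sum, so
\[
W_1(\PX,P^+)+W_1(\PX,P^-)\le2W_1(\PX,P)+Cs^2/h.
\]
By convexity, one of the two signs satisfies
\[
W_1(\PX,Q_{\hat H,\pm})\le W_1(\PX,P)-\tfrac12c_0th+Cc_1^2th.
\]
For small $c_1$, $P$ is therefore not a minimizer. Every other member has $|\int\phi\,d(Q_{H,\pm}-P)|\ge s/8-Cth\ge s/16$ for large $n$. Since $\phi$ is Lipschitz, its distance from $P$ is at least $cs$.
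\end{proof}

\subsection{Proof of Theorem \ref{thm:osc}}
We begin with a deterministic bound on the effect of changing the weights. Its proof follows De Giorgi's method of level sets.

\begin{lemma}\label{lem:dg}
Let $y$ be regular. Let $u,u'$ be the potentials for positive weights $w,w'$ on $y$, with $\|w-w'\|_2\le\ell/m$. Then $\osc(u-u')\le C\ell^4h$.
\end{lemma}

\begin{proof}
Let $T,T'$ be the optimal maps, and let $v$ be $u-u'$ minus a Lebesgue median of $u-u'$. Put $V(s)=|\{x\in\Omega:v(x)>s\}|$ and $R=\ell^3h$. Since $v$ is $2$-Lipschitz,
\begin{equation}\label{eq:fat}
V(s+2R)>0\quad\Longrightarrow\quad V(s)\ge1/m.
\end{equation}
We show that $V(s+2R)\le V(s)/2$ for all $s\ge0$. Together with \eqref{eq:fat}, this gives $v\le CR\log m$. Exchanging $u$ and $u'$ then proves the lemma.

Fix $s\ge0$ and let $B=\{x\in\Omega:s+R<v(x)<s+2R\}$. Tile $\Omega$ by equal cubes of diameter between $R/8$ and $R/4$. Those meeting $\{v>s+R\}$ lie in $\{v>s\}$. By regularity, at most $C\ell mV(s)$ of the points have $v(y_j)>s+R$. Dilating these cubes shows that the $2R$-neighborhood $B'$ of $B$ in $\R^d$ satisfies
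\begin{equation}\label{eq:nbhd}
|B'|\le CV(s),\qquad\int_{B'}r^{-1}\le C\ell V(s)/h.
\end{equation}

Define
\[
\sigma(x)=|x-T'x|+u(T'x)-u(x)=v(T'x)-v(x)\ge0.
\]
Likewise $v(x)\ge v(Tx)$. The function $g=\min\{(v-s-R)_+,2R\}$ therefore satisfies $g(T'x)-g(Tx)\ge0$, and this difference is at least $\min\{\sigma,R\}$ on $B$. By Cauchy--Schwarz,
\begin{equation}\label{eq:energy}
A^{-1}\int_B\min\{\sigma,R\}\le\sum_jg(y_j)(w_j'-w_j)\le CR\,\ell^{3/2}\sqrt{V(s)/m}.
\end{equation}

For $0<t\le R/2$, set
\[
J_k(x)=2u(x)-u(x+te_k)-u(x-te_k)+t^2/r(x).
\]
Bound both values $u(x\pm te_k)$ by the term of \eqref{eq:cones} belonging to $Tx$. Then \eqref{eq:basic} gives $J_k\ge0$ a.e.\ on $\R^d$. Using $Tx$ for one value and $T'x$ for the other gives $t|\partial_kv|\le\sigma+J_k$. Since $t|\partial_kv|\le R$, we may replace $\sigma$ by $\min\{\sigma,R\}$ here.

Let $\chi=(1-\operatorname{dist}(\cdot,B)/R)_+$. By \eqref{eq:nbhd},
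\begin{align*}
\int_BJ_k\le\int\chi J_k
&=\int\big(\chi(x+te_k)-\chi(x)\big)\big(u(x+te_k)-u(x)\big)\,dx+t^2\int\frac\chi r\\
&\le C\ell t^2V(s)/h.
\end{align*}
The coarea formula and the relative isoperimetric inequality in the cube apply because $V(s)\le1/2$. With \eqref{eq:energy}, they give
\[
cR\,V(s+2R)^{1-1/d}\le\int_B|\nabla v|\le C\Big(\frac{R\ell^{3/2}}t\sqrt{\frac{V(s)}m}+\frac{\ell tV(s)}h\Big).
\]

Suppose that $V(s+2R)>V(s)/2$. Then $\alpha=mV(s)\ge1$ by \eqref{eq:fat}. Multiplying by $mh$ and using $1-1/d\ge3/4$, we obtain
\[
R\alpha^{3/4}\le C_1\big(R\ell^{3/2}h\alpha^{1/2}/t+\ell t\alpha\big).
\]
Choose $t=2C_1\ell^{3/2}h\alpha^{-1/4}$, which is at most $R/2$ for large $m$. Then $R\le4C_1^2\ell^{5/2}h$, which is false for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
Fix regular $y$. Write $u_w$ for the potential with weights $w$, and let $M_y=\E_wu_w$.

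Represent $w_j=\zeta_{2j-1}^2+\zeta_{2j}^2$, with $\zeta$ uniform on the sphere $S^{2m-1}$. By L\'evy's inequality \cite{Ledoux}, the $t$-neighborhood of a set of measure at least $1/4$ has measure at least $1-Ce^{-cmt^2}$. Also $\max_jw_j\le C\log m/m$, except with probability $m^{-11}$. If $w$ and $w'$ both obey this bound, then $\|w-w'\|_2\le C\sqrt{\log m/m}\,|\zeta-\zeta'|$. Consequently, for any set of weights of probability at least $1/2$, a random $w$ lies within $\ell/m$ of the set with probability at least $1-m^{-10}$.

Apply this to the sets where $u_w(x)$ is at most, or at least, its median. By Lemma \ref{lem:dg} and the normalization, $u_w(x)$ is within $C\ell^4h$ of its median with probability at least $1-2m^{-10}$. Since $|u_w|\le\sqrt d$, the median may be replaced by the mean. A union bound over an $h$-net yields
\begin{equation}\label{eq:conc}
\mathbb P_w\big(\|u_w-M_y\|_\infty>C\ell^4h\big)\le Cm^{-9}.
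\end{equation}

Let $X,Y$ be independent $m$-samples from $P$. Let $\psi$ be any $1$-Lipschitz function for which $\sum_i\psi(X_i)-\sum_j\psi(Y_j)$ equals their matching cost. Let $U_i(x)$ be the matching cost after $X_i$ is replaced by $x$. Duality gives
\[
\psi(x)-\psi(X_i)\le U_i(x)-U_i(X_i).
\]
By Proposition \ref{prop:dir} and its proof, given $Y$, each $U_i$ has the law of $u_w$ up to an additive constant. By \eqref{eq:conc}, with probability at least $1-Cm^{-8}$,
\[
(\psi-M_Y)(x)\le(\psi-M_Y)(X_i)+C\ell^4h\qquad\text{for all }x\in\Omega\text{ and all }i.
\]
If $X$ is regular, this implies $\osc(\psi-M_Y)\le C\ell^4h$. Exchanging the samples replaces $\psi$ by $-\psi$, so also $\osc(\psi+M_X)\le C\ell^4h$. Hence $\osc(M_X+M_Y)\le C\ell^4h$ with probability at least $1-Cm^{-8}$.

Take a third independent sample $X'$. The identity
\[
2M_Y=(M_Y+M_X)+(M_Y+M_{X'})-(M_X+M_{X'})
\]
shows that $\osc M_Y\le C\ell^4h$ with probability at least $1-Cm^{-8}$. Both assertions now follow, from \eqref{eq:conc} and from the bound on $\osc(\psi-M_Y)$.
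\end{proof}

\subsection{Proof of Theorem \ref{thm:growth}}\label{app:growth}
Let $Y,w,u$ be as in Theorem \ref{thm:osc}, let $\mu=\sum_jw_j\delta_{Y_j}$, and let $T$ be the optimal map. Choose $\rho\in[\ell^5h,2\ell^5h]$ with $1/\rho$ an integer. The event
\[
\cG=\{Y\text{ is regular and }\osc u\le\rho\}
\]
has probability at least $1-Cm^{-8}$. Define the slack $s_j(x)=|x-Y_j|+u(Y_j)-u(x)\ge0$. On $\cG$, for $x\in\Omega$,
\begin{equation}\label{eq:short}
|x-Tx|\le\rho,\qquad s_j(x)\ge|x-Y_j|-\rho.
\end{equation}

Tile $\Omega$ by cubes $\Gamma$ of side $\rho$, and write $\langle\cdot\rangle_\Gamma$ for the average over $\Gamma$. We use the dual pair of norms
\[
\|g\|_*^2=\sum_\Gamma|\Gamma|\,\|g\|_{L^\infty(\Gamma)}^2,\qquad
[g]^2=\sum_\Gamma|\Gamma|\,\langle|g|\rangle_\Gamma^2.
\]
They satisfy $\|g\|_1\le[g]\le\|g\|_2\le\|g\|_*$. Taking the suprema over $C\rho$-neighborhoods of the cubes changes $\|g\|_*$ by at most a constant factor.

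We need three lemmas. The first says that near ties in \eqref{eq:cones} are rare. Call $j$ a \emph{rival} at $x$ if $Y_j\ne Tx$ and $|x-Y_j|\le3\rho$.

\begin{lemma}\label{lem:ties}
For every $\Gamma$ and $t>0$,
\begin{align}
\mathbf 1_\cG\,\big|\{x\in\Gamma:s_j(x)\le t|Y_j-Tx|\text{ for some rival }j\}\big|&\le Kt|\Gamma|,\label{eq:tie1}\\
\E\,\mathbf 1_\cG\,\big|\{x\in\Gamma:s_j(x)\le t\rho\text{ for some rival }j\}\big|&\le Kt|\Gamma|.\label{eq:tie2}
\end{align}
\end{lemma}

\begin{proof}
Let $0<\delta=|y-y'|\le4\rho$. Write $x=y+R\omega$ with $|\omega|=1$, and put $\zeta=\omega\cdot(y'-y)/\delta$. Then $|x-y'|^2=R^2+\delta^2-2R\delta\zeta$. So $|x-y'|$ decreases in $\zeta$ at rate at least $R\delta/(R+\delta)$. For uniform $\omega$, the variable $\zeta$ has a bounded density, since $d\ge3$. Hence the set of $x$ with $|x-y|\le\rho$ for which $|x-y'|-|x-y|$ lies in a given interval of length $\varepsilon$ has volume at most
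\[
C\int_0^\rho R^{d-1}\frac{\varepsilon(R+\delta)}{R\delta}\,dR\le C\rho^d\varepsilon/\delta.
\]

Where $Tx=Y_i$, the slack $s_j(x)$ equals $|x-Y_j|-|x-Y_i|$ plus a constant. Sum the last bound over pairs $i\ne j$ within $3\rho$ of $\Gamma$ with $|Y_i-Y_j|\le4\rho$. On $\cG$ there are at most $K$ such pairs, which proves \eqref{eq:tie1}. The expected sum of $\rho/|Y_i-Y_j|$ over these pairs is at most $Cm^2\rho^{2d}\le K$, which proves \eqref{eq:tie2}.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\Lip(f)\le1/2$, and let $L_f(x)$ be the Lipschitz constant of $f$ on $\{y\in\Omega:|y-x|\le3\rho\}$. On $\cG$, there is a function $g^f$ with $|g^f|\le3\rho L_f$ such that, for every law $Q$ on $\Omega$,
\[
W_1(\mu,Q)-W_1(\mu,P)\ge\int(u+f+g^f)\,d(Q-P)-Kh\|\nabla f\|_*^2.
\]
\end{lemma}

\begin{proof}
Let
\[
u^f(x)=\min_j\{|x-Y_j|+u(Y_j)+f(Y_j)\}=u(x)+\min_j\{s_j(x)+f(Y_j)\},
\]
and put $g^f=u^f-u-f$. A minimizing index satisfies $s_j(x)\le f(Tx)-f(Y_j)\le(\rho+|x-Y_j|)/2$. By \eqref{eq:short}, $|x-Y_j|\le3\rho$. Since $f(Y_j)-f(x)\le g^f(x)\le f(Tx)-f(x)$, the bound on $g^f$ follows.

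The function $f\circ T+u-u^f$ lies between $0$ and $4\rho L_f$. It vanishes unless some rival has $s_j(x)\le L_f(x)|Y_j-Tx|$. Apply \eqref{eq:tie1} in each cube with $t=\sup_\Gamma L_f$. This gives
\[
\int(f\circ T+u-u^f)\,dP\le Kh\|\nabla f\|_*^2.
\]
Finally, $u^f$ is $1$-Lipschitz and $u^f\le u+f$ at each $Y_j$. Therefore
\begin{align*}
W_1(\mu,Q)&\ge\int u^f\,dQ-\int(u+f)\,d\mu\\
&=\int u^f\,d(Q-P)+W_1(\mu,P)-\int(f\circ T+u-u^f)\,dP.\qedhere
\end{align*}
\end{proof}

The mean potential $\bar u=\E u$ is the linear term responsible for the bias. We know that $\|\bar u\|_\infty\le2\rho$. The third lemma shows that its gradient is also small.

\begin{lemma}\label{lem:bias}
We have $[\nabla\bar u]\le Kh^\beta$.
\end{lemma}

\begin{proof}
Let $x\sim P$ be independent of $(Y,w)$, and put $z=Tx-x$. For a function $G(x,z)$, write $\pi(G)=\E[G(x,z)\mathbf 1\{|z|\le\rho\}]$. Since $\nabla u(x)=-\hat z$, every bounded vector field $\xi$ satisfies
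\begin{equation}\label{eq:grad}
\Big|\int\nabla\bar u\cdot\xi\,dP+\pi(\hat z\cdot\xi(x))\Big|\le Cm^{-8}\|\xi\|_1.
\end{equation}
By the proof of Proposition \ref{prop:dir}, $(x,Tx)$ has the law of a uniformly chosen edge of the optimal matching between two independent samples from $P$. Thus
\begin{equation}\label{eq:swap}
\pi\text{ is invariant under }(x,z)\mapsto(x+z,-z).
\end{equation}
We combine this exact symmetry with an approximate invariance under translations. Say that $G$ has \emph{envelope} $\gamma$ if, for $0<|z|,|z'|\le\rho$,
\[
|G(x,z)|\le\gamma(x),\qquad|G(x,z)-G(x,z')|\le\gamma(x)|z-z'|/|z|.
\]

\emph{Step 1: a flow that preserves $P$.}
Fix a coordinate $k$. Let $\Phi_\tau$ move a point in direction $e_k$, wrapping from the face $x_k=1$ to the face $x_k=0$, until the integral of $p$ along its path equals $\tau$. On each line this is a rotation in the cumulative-mass variable, so $\Phi_\tau$ preserves $P$. We claim that, for $0\le\tau\le A\rho$ and $G$ with envelope $\gamma$,
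\begin{equation}\label{eq:inv}
|\pi(G(\Phi_\tau x,z))-\pi(G)|\le Kh^\beta\|\gamma\|_*.
\end{equation}

Write $\Phi=\Phi_\tau$. The pair $(\Phi Y,w)$ has the same law as $(Y,w)$. Let $u',T',\cG'$ be the corresponding objects, and work on $\cG\cap\cG'$. The map $S=\Phi^{-1}T'\Phi$ pushes $P$ to $\mu$.

A point $y$ that does not wrap moves by at most $A^2\rho$, and H\"older continuity gives $\Phi y=y+\tau e_k/p(y)+O(\rho^{1+\beta})$. Let $\Omega_0$ be the set of points at distance at least $(A^2+2)\rho$ from both faces. Then $|\Omega\setminus\Omega_0|\le C\rho$. For $x\in\Omega_0$, the bounds $|x-Tx|\le\rho$ and $|\Phi x-\Phi Sx|\le\rho$ show that none of $x,Tx,Sx$ wraps, and that $|x-Sx|\le C\rho$. Hence
\begin{equation}\label{eq:strain}
|(\Phi y-\Phi x)-(y-x)|\le C\rho^{1+\beta}\qquad(x\in\Omega_0,\ y\in\{Tx,Sx\}).
\end{equation}
In particular, $|x-Sx|\le2\rho$ on $\Omega_0$.

Both $u$ and $u'$ are $1$-Lipschitz on $\Omega$ for the metric $d_\rho(x,y)=\min\{|x-y|,2\rho\}$. So $T$ and $T'$ are also optimal for this cost, and $\sigma(x)=d_\rho(x,Sx)+u(Sx)-u(x)$ is nonnegative. Let $D=\{x\in\Omega_0:Sx\ne Tx\}$. Optimality of $T'$ gives $\int d_\rho(\Phi x,\Phi Sx)\,dP\le\int d_\rho(\Phi x,\Phi Tx)\,dP$. With \eqref{eq:strain}, this yields
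\begin{equation}\label{eq:slack}
\int\sigma\,dP=\int\big(d_\rho(x,Sx)-d_\rho(x,Tx)\big)\,dP\le C\rho^{1+\beta}|D|+C\rho^2.
\end{equation}

Let $\delta(x)$ and $\bar\sigma(x)$ be the expectations of $\mathbf 1_{\cG\cap\cG'}\mathbf 1_D(x)$ and $\mathbf 1_{\cG\cap\cG'}\sigma(x)$. On $D$, the value $\sigma(x)$ is the slack of a rival. By \eqref{eq:tie2} and Markov's inequality,
\[
\langle\delta\rangle_\Gamma\le Kt+\langle\bar\sigma\rangle_\Gamma/(t\rho)\qquad\text{for all }t>0.
\]
Thus $\langle\delta\rangle_\Gamma^2\le K\langle\bar\sigma\rangle_\Gamma/\rho$. Summing over $\Gamma$ and using \eqref{eq:slack} gives $[\delta]^2\le K(\rho^\beta[\delta]+\rho)$. Since $\beta\le1/2$, we conclude that $[\delta]\le Kh^\beta$.

Put $z'=\Phi Sx-\Phi x$. The pair $(\Phi x,z')$ has the law of $(x,z)$. So \eqref{eq:inv} follows by comparing $G(\Phi x,z)$ with $G(\Phi x,z')$ in four cases:
\begin{itemize}
\item The complement of $\cG\cap\cG'$ contributes at most $Cm^{-8}\|\gamma\|_1$.
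\item The set $\Omega\setminus\Omega_0$ contributes at most $C\rho^{1/2}\|\gamma\|_2$.
\item The set $D$ contributes at most $C[\delta]\,\|\gamma\|_*$.
\item On $\Omega_0\setminus D$, we have $|z-z'|/|z|\le C\rho^{1+\beta}/r(x)$ by \eqref{eq:strain}. This contributes at most $C\rho^{1+\beta}h^{-1}\|\gamma\|_1$.
\end{itemize}
Each term is at most $Kh^\beta\|\gamma\|_*$.

\emph{Step 2: derivatives.}
Suppose that $G$ is smooth in $x$, and that $G$ and $\rho\,\partial_{x_k}G$ have envelope $\gamma$. We claim that
\begin{equation}\label{eq:ward}
|\pi(\rho\,\partial_{x_k}G)|\le Kh^\beta\|\gamma\|_*.
\end{equation}
The smoothed density satisfies $|p_\rho-p|+\rho|\nabla p_\rho|\le C\rho^\beta$. Put $\tilde G=p_\rho G$ and $H=\rho\,p^{-1}\partial_{x_k}\tilde G$. Both have envelope $C\gamma$, and $|H-\rho\,\partial_{x_k}G|\le C\rho^\beta\gamma$. The flow has speed $1/p$, so for $x\in\Omega_0$,
\[
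\tilde G(\Phi_\rho x,z)-\tilde G(x,z)=\frac1\rho\int_0^\rho H(\Phi_\tau x,z)\,d\tau.
\]
Apply $\pi$ to both sides. Points outside $\Omega_0$ cause an error of at most $C\rho^{1/2}\|\gamma\|_2$. By \eqref{eq:inv}, the left side is within $Kh^\beta\|\gamma\|_*$ of zero, and the right side is within the same distance of $\pi(H)$. This proves \eqref{eq:ward}.

\emph{Step 3: local averages of $\nabla\bar u$.}
Let $\varphi_\Gamma$ be rescaled copies of a fixed nonnegative smooth bump, supported inside $\Gamma$. For vectors $\xi_\Gamma\in\R^d$, put $\xi=\sum_\Gamma\xi_\Gamma\varphi_\Gamma$ and
\[
G_k(x,z)=\frac{z_k}\rho\,\hat z\cdot\int_0^1\xi(x+tz)\,dt.
\]
By \eqref{eq:swap},
\[
2\pi\big(\hat z\cdot\xi(x)\big)=-\pi\big(\hat z\cdot(\xi(x+z)-\xi(x))\big)=-\sum_k\pi(\rho\,\partial_{x_k}G_k).
\]
Step 2 applies, with $\gamma(x)$ a constant times the supremum of $|\xi|+\rho|\nabla\xi|+\rho^2|\nabla^2\xi|$ within distance $\rho$ of $x$. Here $\|\gamma\|_*^2\le C\sum_\Gamma|\Gamma||\xi_\Gamma|^2$. By \eqref{eq:grad} and duality, the averages $v_\Gamma=\int\varphi_\Gamma\nabla\bar u\,dP/\int\varphi_\Gamma\,dP$ satisfy
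\[
\sum_\Gamma|\Gamma||v_\Gamma|^2\le Kh^{2\beta}.
\]

\emph{Step 4: local variation of $\nabla\bar u$.}
Write $\Phi^k_\tau$ for the flow in direction $e_k$. Apply \eqref{eq:inv} and \eqref{eq:grad} to $G=\hat z\cdot\xi(x)$, with $\xi$ any bounded measurable field. This function has envelope $2|\xi|$. Since the flow preserves $P$, duality gives
\[
[\nabla\bar u\circ(\Phi_\tau^k)^{-1}-\nabla\bar u]\le Kh^\beta\qquad(0\le\tau\le A\rho).
\]
Two points of $\Gamma$ that differ only in coordinate $k$ are related by $\Phi_\tau^k$ for some $\tau\le A\rho$, and $|d\tau|=p\,|dx_k|$ along the line. Changing one coordinate at a time, we obtain
\begin{align*}
\langle|\nabla\bar u|\rangle_\Gamma
&\le|v_\Gamma|+\frac C{|\Gamma|^2}\iint_{\Gamma\times\Gamma}|\nabla\bar u(x)-\nabla\bar u(x')|\,dx\,dx'\\
&\le|v_\Gamma|+\frac C\rho\sum_k\int_0^{A\rho}\big\langle|\nabla\bar u\circ(\Phi_\tau^k)^{-1}-\nabla\bar u|\big\rangle_\Gamma\,d\tau.
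\end{align*}
Minkowski's inequality and Step 3 finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}(i)]
Take $Y$ to be the real minibatch, in random order. Unconditionally, it is an i.i.d.\ sample from $P$. Let $\E_B$ denote expectation over the batch and $w$, given the data. By Proposition \ref{prop:dir}, $F(Q)=\E_BW_1(\mu,Q)$ for all $Q\in\cH$.

Put $\hat u=\E_B[u\mathbf 1_\cG]$ and $\hat\varepsilon=\E_B\mathbf 1_{\cG^c}$. For each $x$, $\hat u(x)$ is a U-statistic of order $m$ whose kernel is bounded by $\rho$. Hence
\begin{equation}\label{eq:noise}
\|\hat u-\bar u\|_\infty\le3\rho,\qquad
\E\|\hat u-\bar u\|_2^2\le\rho^2m/n+Cm^{-16},\qquad
\E\hat\varepsilon\le Cm^{-8}.
\end{equation}

Fix $t\in[0,1/2]$ and $Q\in\cH$, with density $p+\Delta$. For a large constant $M$, set
\[
b=M\rho,\qquad\eta_0=h^\beta+M[\nabla\bar u]+\|\hat u-\bar u\|_2/\rho,\qquad\eta=\eta_0+t.
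\]
Let $\mathcal F$ be the set of $f$ with $\Lip(f)\le1/2$ and $\|\nabla f\|_*\le\eta$, and put $N=\sup_{f\in\mathcal F}\int f\Delta$. Every $t$-Lipschitz function belongs to $\mathcal F$, so $N\ge tW_1(P,Q)$.

For $f\in\mathcal F$, average Lemma \ref{lem:tilt} over $\cG$, and use the diameter of $\Omega$ on $\cG^c$. This gives
\begin{equation}\label{eq:avg}
F(Q)-F(P)\ge\int f\Delta+\int\bar u\,\Delta+\int g\,\Delta-Kh\eta^2-C\hat\varepsilon,
\end{equation}
where $g=\hat u-\bar u+\E_B[g^f\mathbf 1_\cG]$. We have $\|g\|_\infty\le C\rho$ and $\|g\|_2\le C\rho\eta$.

The kernel bounds and Cauchy--Schwarz give, with constants independent of $M$,
\[
\Lip(g_b)+\Lip(\bar u_b)\le\frac{C\rho}b,\qquad
\|\nabla g_b\|_*\le\frac{C\|g\|_2}b,\qquad
\|\nabla\bar u_b\|_*\le C[\nabla\bar u].
\]
The first quantity is at most $C/M$, and the other two are at most $C\eta/M$. Fix $M$ so large that $\pm2(g_b+\bar u_b)\in\mathcal F$. Then $|\int(g_b+\bar u_b)\Delta|\le N/2$.

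For the remaining parts, use the symmetry of $k_b$ and the H\"older continuity of $\Delta$:
\begin{align*}
\Big|\int(g-g_b)\Delta\Big|&=\Big|\int g\,(\Delta-\Delta_b)\Big|\le C\rho\eta b^\beta,\\
\Big|\int(\bar u-\bar u_b)\Delta\Big|&=\frac12\Big|\iint k_b(x,y)\big(\bar u(x)-\bar u(y)\big)\big(\Delta(x)-\Delta(y)\big)\,dx\,dy\Big|\\
&\le Cb^{1+\beta}\|\nabla\bar u\|_1.
\end{align*}
Both are at most $Kh\eta^2$. Taking the supremum over $f$ in \eqref{eq:avg} yields
\[
F(Q)-F(P)\ge\tfrac12N-Kh\eta^2-C\hat\varepsilon\ge\tfrac t2W_1(P,Q)-Kht^2-Z,
\]
where $Z=Kh\eta_0^2+C\hat\varepsilon$ does not depend on $Q$ or $t$. By Lemma \ref{lem:bias} and \eqref{eq:noise}, $\E Z\le Kh(h^{2\beta}+m/n)$. Choose $C_0$ so that $L_m$ dominates these factors $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}(ii)]
On the line, $W_1$ is the $L^1$ distance between distribution functions. It therefore suffices to prove the inequality at each threshold in $[0,1]$, with uniform constants, and to integrate over the threshold.

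Let $q_0$ be the value of the distribution function of $P_j$ at the threshold. Let $N_B$ count the batch points whose $j$th coordinate does not exceed it. If the distribution function of $Q_j$ takes the value $q$ there, the contribution to $F_j(Q)$ is
\[
\psi(q)=m^{-1}\E\big[|N_B-\Bin(m,q)|\mid\text{data}\big].
\]
Differentiation gives $\psi'=2\hat H-1$, where $\hat H(q)=\mathbb P(\Bin(m-1,q)\ge N_B\mid\text{data})$. Hence, for all $q\ge q_0$,
\[
\psi(q)-\psi(q_0)\ge s(q-q_0)-R,\qquad R=\int_{q_0}^1\big(s+1-2\hat H(q')\big)_+\,dq'.
\]
The case $q\le q_0$ is the same after counting points above the threshold. It remains to bound $\E R$.

Write $q=q_0+x$ and $H=\E\hat H(q)$. Then $H=\mathbb P(S\ge0)$, where $S=\Bin(m-1,q)-\Bin(m,q_0)$ with independent terms. For $x\ge2/m$, the mean $\alpha$ of $S$ is at least $mx/2$, and its variance $\sigma^2$ is at most $m/2$. If $\sigma\le\alpha/2$, Chebyshev's inequality gives $H\ge3/4$. Otherwise the Berry--Esseen inequality gives $H\ge1/2+c\alpha/\sigma-C/\sigma$. So there are absolute constants $c_1\in(0,1)$ and $C_1$ such that, for $x\ge C_1/m$,
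\[
2H-1\ge c_1\min\{\sqrt m\,x,1\},\qquad1-H\le\frac2{mx^2}.
\]
The second bound is again Chebyshev's inequality.

Let $s_0=c_1/2$, $\nu=\sqrt{m/n}$ and $D=2(H-\hat H(q))$. Hoeffding's bounds give $\E D^2\le4\nu^2(1-H)$ and $\E D^4\le C\nu^4$. The integrand of $R$ is $(s-(2H-1)+D)_+$, and we split the integral into three ranges.
\begin{itemize}
\item The range $x\le C_1/m$ contributes at most $C/m$.
\item For $C_1/m<x\le m^{-1/2}$, put $y=c_1\sqrt m\,x$. The expected integrand is at most $s+2\nu$ when $y\le2(s+\nu)$, and at most $C\nu^4/y^3$ otherwise. This range contributes at most $C(s+\nu)^2/\sqrt m$.
\item For $x>m^{-1/2}$, the expected integrand is at most $\E(D-c_1/2)_+\le C\E D^2\le C\nu^2/(mx^2)$. This range contributes at most $C\nu^2/\sqrt m$.
\end{itemize}
Thus $\E R\le C(s^2/\sqrt m+1/m+\sqrt m/n)$, as required.
\end{proof}

\end{document}
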